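\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Submodular Proxies for Subadditive Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\emptyset{\varnothing}
\def\eps{\varepsilon}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\maketitle

\begin{abstract}
A subadditive set function of curvature $\kappa$ is within a factor $1/(1-\kappa)$ of a modular function, which yields an approximation guarantee for subadditive load balancing.
We ask how much is gained when the modular function is replaced with the best submodular one.
We show that, in the worst case, nothing is gained. The optimal factor is exactly $1/(1-\kappa)$ for metric facility location functions, for interpolations of submodular functions, and for node-weighted minimum spanning tree functions of pseudo-curvature $\kappa$.
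For spanning trees in the Euclidean plane, it drops to $\Theta(\log\frac{2}{1-\kappa})$.
In addition, we approximate every metric facility location function on $n$ customers by a submodular function within the optimal factor $O(\log n/\log\log n)$.
\end{abstract}

\section{Introduction}

A common way to optimize a complicated set function is to optimize a simpler one in its place.
Submodular functions are attractive substitutes, because they express economies of scale and come with many algorithms.
For example, minimax load balancing with submodular loads has been studied by Svitkina and Fleischer \cite{SF08} and by Wei \textit{et al.}~\cite{WIWBB15}, and the guarantees for this and related problems improve when the curvature is small \cite{IJB13,WIWBB15}.

Nagano and Kishimoto \cite{NK19} extended load balancing and curvature to subadditive set functions.
Their examples are the minimum spanning tree (MST) function, the facility location function, and an interpolation of a partially known submodular function, none of which is submodular in general.
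Their algorithm starts by replacing a load $g$ with the modular function $S\mapsto\sum_{i\in S}g(\{i\})$, at the loss of a factor of at most $1/(1-\kappa)$ when the curvature is $\kappa$.
For multi-robot routing with waiting times, they introduced a pseudo-curvature that is easy to compute.
The modular substitute is crude, since it charges a separate trip from the depot for every target.
It is therefore natural to ask how far the factor $1/(1-\kappa)$ can be reduced by using a \emph{submodular} substitute, which we call a proxy.

Earlier work measures the quality of proxies by the size $n$ of the ground set.
Herer \cite{Her99} showed that tour lengths have no constant-factor proxy.
Random tree embeddings \cite{FRT04} give a factor $O(\log n)$ for Steiner tree costs \cite{GNR10,BBLM23}.
The closest work to ours is that of B\"ohm \textit{et al.}~\cite{BBLM23}, who call the best factor the submodularity gap.
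They proved that $O(\log n)$ is tight for Steiner trees and gave a super-constant lower bound for metric facility location, building on lower bounds for the online problems.
The classical online instances \cite{IW91,Fot08} gain a constant for each distance scale, so the bounds they yield are at most logarithmic in the ratio of the largest to the smallest distance.
For general nondecreasing subadditive functions, the worst gap is $\sqrt n$ up to logarithmic factors \cite{BDFKNR12,BCIW12}.
As far as we know, the dependence of the gap on the curvature has not been examined.

We first determine this dependence.
For each of the three examples of \cite{NK19}, the worst gap is exactly $1/(1-\kappa)$.
Thus the modular substitute is worst-case optimal among all submodular functions, including the leading constant.
For MST functions, the lower bound is linear rather than logarithmic in the ratio of distances.
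It follows from a property of high-dimensional grids: no submodular function can make all large sets of adjacent points noticeably cheaper than all equally large sets of distant points.

We then drop the assumption on the curvature.
For metric facility location with arbitrary opening costs, we construct an explicit proxy with factor $O(\log n/\log\log n)$.
This is optimal, and we know of no earlier sublogarithmic bound.
We also show that an interpolation of polynomially many values can have gap $n^{1/2-\eps}$.

Finally, we return to multi-robot routing.
When the targets lie in the Euclidean plane, the worst gap is $\Theta(\log\frac{2}{1-\kappa})$, so that submodular proxies are exponentially better than the modular one.

\section{Subadditive loads and submodular proxies}

We recall the functions studied in \cite{NK19}, and then define proxies.

\subsection{Set functions, and curvatures}

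Let $V$ be a set of $n$ elements. All set functions on $V$ in this paper are nonnegative and vanish at $\emptyset$.
We write $g(i\,|\,S)=g(S\cup\{i\})-g(S)$, also when $i\in S$.
Subadditivity of $g$ means $g(S\cup T)\le g(S)+g(T)$, and submodularity of $f$ means $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$, for all $S,T\subseteq V$.
A nondecreasing submodular function satisfies
\begin{align}\label{eq:dr}
0\le f(i\,|\,T)\le f(i\,|\,S)\le f(\{i\})\qquad(S\subseteq T\subseteq V,\ i\in V).
\end{align}
The \textit{curvature} of a nondecreasing subadditive function $g$ with positive singleton values is
\[
\kappa_g=1-\min_{S\subseteq V,\ i\notin S}\frac{g(i\,|\,S)}{g(\{i\})}.
\]

\subsection{Three families of subadditive functions}

\paragraph{Minimum spanning tree function.}
Let $d$ be a metric on $V\cup\{r\}$, where $r$ is a root; distinct elements may share a location.
Let $MST(S)$ be the length of a shortest spanning tree of $S\cup\{r\}$.
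For a node weight $\beta>0$, the function $MST^\beta(S)=MST(S)+\beta|S|$ has \textit{pseudo-curvature}
\[
\widehat\kappa=1-\frac{\beta}{D+\beta},\qquad\text{where } D=\max_{i\in V}d(r,i).
\]
This function need not be nondecreasing, and we use $\widehat\kappa$ in place of its curvature, as in \cite{NK19}.

\paragraph{Facility location function.}
Here $V$ is a set of customers and $F$ is a finite set of facilities, with opening costs $o_j\ge0$ and connection costs $c_{ij}\ge0$. For $S\ne\emptyset$,
\[
FL(S)=\min_{\emptyset\ne F'\subseteq F}\Big(\sum_{j\in F'}o_j+\sum_{i\in S}\min_{j\in F'}c_{ij}\Big).
\]
We call $FL$ \textit{metric} if $c_{ij}=d(i,j)$ for a metric $d$ on $V\cup F$.

\paragraph{Interpolating function.}
Suppose that a nondecreasing submodular function $h$ is known on a collection $\mathcal C\subseteq2^V$ that covers $V$. Its interpolation is
\[
g_{\mathcal C}(S)=\max\{z(S): \boldsymbol z\in\R^V_{\ge0},\ z(C)\le h(C)\ (\forall C\in\mathcal C)\},
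\]
where $z(S)=\sum_{i\in S}z_i$. It is nondecreasing and subadditive, and it agrees with $h$ on $\mathcal C$ \cite[Lemma~3]{NK19}.

\subsection{Submodular proxies}

An \textit{$\alpha$-proxy} of $g$ is a submodular function $f$ with $g(S)\le f(S)\le\alpha g(S)$ for all $S\subseteq V$.
Let $\gap(g)$ be the least $\alpha\ge1$ for which an $\alpha$-proxy exists. No computational restriction is placed on $f$.

Subadditive load balancing (SALB) seeks a partition $(S_1,\ldots,S_m)$ of $V$ minimizing $\max_j g_j(S_j)$.
If each $g_j$ is replaced with an $\alpha$-proxy, an optimal partition of the new instance is an $\alpha$-approximate solution of the original one.

The \textit{modular proxy} $S\mapsto\sum_{i\in S}g(\{i\})$ gives
\begin{align}\label{eq:mod}
\gap(g)\le\frac1{1-\kappa_g},\qquad \gap(MST^\beta)\le\frac1{1-\widehat\kappa}.
\end{align}
The first bound is \cite[Lemma~6]{NK19}, and follows by adding up marginal values.
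The second holds because every singleton costs at most $D+\beta$, while $MST^\beta(S)\ge\beta|S|$.

For a submodular function $f$, let $f^\uparrow(S)=\min_{T\supseteq S}f(T)$.
This function is nondecreasing and at most $f$. It is also submodular, as one sees by applying the submodularity of $f$ to two minimizers.
In particular, if $g$ is nondecreasing and $f$ is an $\alpha$-proxy of $g$, then so is $f^\uparrow$.

\section{Optimality of the modular proxy}\label{sec:main}

Our main result is that the bounds \eqref{eq:mod} cannot be improved.

\begin{theorem}\label{th:main}
Let $0<\kappa<1$. The supremum of $\gap(g)$ equals $1/(1-\kappa)$ over each of the following families:\\
\begin{tabular}{rl}
\textbf{(i)} & the functions $MST^\beta$ of pseudo-curvature at most $\kappa$,\\
\textbf{(ii)} & the metric facility location functions of curvature at most $\kappa$, and\\
\textbf{(iii)} & the interpolating functions of curvature at most $\kappa$.
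\end{tabular}
\end{theorem}

\noindent
We derive all three statements from one lemma on submodular functions.

\subsection{Submodular functions on a high-dimensional grid}

Consider the grid $V=\{0,1,\ldots,L\}^K$. A \textit{cell} is a set $c+\{0,1\}^K$ with $c\in\{0,\ldots,L-1\}^K$.
A subset of $V$ is \textit{clustered} if it lies in a cell, and \textit{spread} if any two of its points are at $\ell_\infty$-distance $L$.

\begin{lemma}\label{lem:grid}
For every integer $L\ge2$ and every $\eps>0$, there is a dimension $K$ with the following property.
If $f$ is a nondecreasing submodular function on $\{0,\ldots,L\}^K$ whose singleton values are at most $1$, then there are an integer $t\ge1/\eps$, a clustered set $C$ and a spread set $X$ such that
\[
|C|=|X|=t\qquad\text{and}\qquad f(X)\le f(C)+\eps t.
\]
\end{lemma}

The proof compares the marginal values of one point with respect to large clusters at increasing distances from it.
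It uses conditioning on a long exchangeable sample, an idea familiar from de Finetti-type theorems.
Averaging over a symmetric random instance was used for cost sharing by Immorlica \textit{et al.}~\cite{IMM08}.

\paragraph{A random chain of clusters.}
Fix an integer $N$. Choose a cell uniformly at random, and then $2N$ independent uniform points of that cell.
Let $\mu$ be the law of these points, viewed as a pair in $V^N\times V^N$. It is symmetric, and we denote its common marginal by $\nu$.
Let $Z_0,Z_1,\ldots,Z_L\in V^N$ be the Markov chain in which every pair $(Z_j,Z_{j+1})$ has law $\mu$. On its support, the law of the chain is
\[
\prod_{j=0}^{L-1}\mu(z_j,z_{j+1})\Big/\prod_{j=1}^{L-1}\nu(z_j).
\]
This law is unchanged when the entries of any single tuple $Z_j$ are permuted.
Write $Z_j[k]$ for the set of the first $k$ entries of $Z_j$, and $v$ for the first entry of $Z_0$.
Let $v_1,v_2,\ldots$ be copies of $v$ that are conditionally independent given $Z_L$, so that each pair $(v_s,Z_L)$ has the law of $(v,Z_L)$.

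Since $\mu$ is a product over the $K$ coordinates, the whole construction consists of $K$ independent copies of the case $K=1$.
In that case $|v_1-v_2|=L$ holds with some probability $p_N>0$.
Indeed, $Z_L$ can be $(0,\ldots,0)$, one backward run of the chain can stay there, and another can pass through $(1,\ldots,1),\ldots,(L,\ldots,L)$.
Thus, in dimension $K$, we have $\|v_1-v_2\|_\infty<L$ with probability $(1-p_N)^K$.
Moreover, two given entries of $Z_1$ coincide with probability $2^{-K}$.
We choose $K=K_N$ so that both probabilities are at most $1/N$.

\begin{proof}[Proof of Lemma \ref{lem:grid}]
Suppose that no dimension has the property, and let $f_N$ be a counterexample in dimension $K_N$.
For integers $a,k\ge0$, define
\begin{align*}
\phi(k)&=\lim_N\E f_N(Z_1[k]),\\
u_j(k)&=\lim_N\E f_N(v\,|\,Z_j[k]) &&(1\le j\le L),\\
w_j(a,k)&=\lim_N\E f_N(v\,|\,Z_{j+1}[a]\cup Z_j[k]) &&(1\le j<L).
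\end{align*}
These are countably many bounded sequences, so all the limits exist along a common subsequence, to which we restrict $N$.
By \eqref{eq:dr}, the functions $u_j$ and $w_j$ take values in $[0,1]$ and are nonincreasing in each argument.
Put $\eta_j=\lim_{k\to\infty}u_j(k)$.
The point $v$ and the first $k$ entries of $Z_1$ are $k+1$ independent points of a random cell. Hence
\begin{align}\label{eq:phi}
\phi(k+1)-\phi(k)=u_1(k),\qquad\text{and so}\qquad \phi(k)\ge\eta_1k .
\end{align}

\noindent\textbf{Step 1: $\eta_{j+1}\le\eta_j$ for $1\le j<L$.}
Since $(Z_j,Z_{j+1})$ has law $\mu$, we have
\[
\lim_N\E f_N\big(\{v\}\cup Z_{j+1}[a]\cup Z_j[k]\big)=\phi(a+k)+w_j(a,k).
\]
The left side is concave in $k$. To see this, let $A=\{v\}\cup Z_{j+1}[a]\cup Z_j[k]$, and let $y,y'$ be the next two entries of $Z_j$.
By \eqref{eq:dr} and the symmetry of $Z_j$, we have $\E f_N(y'\,|\,A\cup\{y\})\le\E f_N(y'\,|\,A)=\E f_N(y\,|\,A)$.
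In view of \eqref{eq:phi}, it follows that
\[
u_1(a+k)+w_j(a,k+1)-w_j(a,k)
\]
is nonincreasing in $k$.
As $a\to\infty$, the first term tends to $\eta_1$ for every $k$.
Therefore $w(k)=\lim_{a\to\infty}w_j(a,k)$ is concave.
A nonnegative concave function on $\{0,1,2,\ldots\}$ is nondecreasing, and thus
\[
\eta_{j+1}=w(0)\le w(k)\le w_j(0,k)=u_j(k)\qquad(\forall k\ge0).
\]
Letting $k\to\infty$ gives $\eta_{j+1}\le\eta_j$.

\medskip
\noindent\textbf{Step 2: $\eta_L\ge\eta_1+\eps$.}
Fix $t\ge1/\eps$, and let $X=\{v_1,\ldots,v_t\}$ and $C=Z_1[t]$. The set $C$ is clustered.
With probability at least $1-t^2/N$, both sets have $t$ elements and $X$ is spread.
In that event $f_N(X)>f_N(C)+\eps t$, because $f_N$ is a counterexample.
Both values always lie in $[0,t]$, so
\[
\liminf_N\E f_N(X)\ge\phi(t)+\eps t\ge(\eta_1+\eps)t .
\]
On the other hand, \eqref{eq:dr} gives $f_N(X)\le f_N(Z_L[a])+\sum_{s=1}^tf_N(v_s\,|\,Z_L[a])$ for every $a\le N$.
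The tuples $Z_L$ and $Z_1$ have the same law, and we obtain
\[
(\eta_1+\eps)t\le\phi(a)+t\,u_L(a).
\]
Divide by $t$, let $t\to\infty$, and then let $a\to\infty$. This gives $\eta_L\ge\eta_1+\eps$, which contradicts Step~1.
\end{proof}

\subsection{Analysis of the three families}

We next construct loads that are small on clustered sets and large on spread sets.

\begin{lemma}\label{lem:three}
Let $0<\kappa<1$, $L\ge\max\{2,1/(1-\kappa)\}$ and $V=\{0,\ldots,L\}^K$.
Each family in Theorem \ref{th:main} contains a function $g$ on $V$ such that\\
\begin{tabular}{rl}
\textbf{(a)} & $g(\{i\})=1$ for all $i\in V$,\\
\textbf{(b)} & $g(C)\le1+(1-\kappa+2/L)|C|$ for every clustered set $C$, and\\
\textbf{(c)} & $g(T)\ge|X|$ for every spread set $X$ and every $T\supseteq X$.
\end{tabular}
\end{lemma}

\begin{proof}
\textbf{Family (i).}
Set $d(i,i')=2\kappa\|i-i'\|_\infty/L$, $d(r,i)=\kappa$ and $\beta=1-\kappa$.
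This is a metric because $d(i,i')\le2\kappa$, and the pseudo-curvature is $\kappa$.
Property (a) is immediate, and a path from $r$ through $C$ gives (b).
For (c), double a spanning tree of $T\cup\{r\}$ and shortcut it to a closed tour of $X\cup\{r\}$.
This tour has length $2\kappa|X|$. Hence $MST(T)\ge\kappa|X|$, and $MST^\beta(T)\ge|X|$.

\medskip\noindent
\textbf{Family (ii).}
Let the facilities be the cells, each with opening cost $\kappa$.
Join every cell to each of its points by an edge of length $1-\kappa$, and let $d$ be the shortest-path metric.
Properties (a) and (b) follow by opening one cell.
Removing a customer from a solution saves at least $1-\kappa$, so the curvature is at most $\kappa$.
Two points of $X$ are at distance at least $2(1-\kappa)L\ge2$.
By the triangle inequality, a facility serving $k\ge2$ points of $X$ therefore incurs connection cost at least $k$.
A facility serving exactly one point of $X$ incurs opening and connection cost at least $1$. This proves (c).

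\medskip\noindent
\textbf{Family (iii).}
Let $h(S)=\kappa\min\{1,|S|\}+(1-\kappa)|S|$, and let $\mathcal C$ consist of all clustered sets.
Properties (a) and (b) hold because $g_{\mathcal C}=h$ on $\mathcal C$.
A cell contains at most one point of $X$, so the characteristic vector of $X$ is feasible, which gives (c).
To bound the curvature, let $i\notin S$, and take an optimal vector for $S$ that vanishes outside $S$.
Raising its $i$th entry to $1-\kappa$ keeps it feasible, since $C\setminus\{i\}\in\mathcal C$ and $h(C\setminus\{i\})+1-\kappa\le h(C)$ whenever $i\in C\in\mathcal C$.
Thus $g_{\mathcal C}(i\,|\,S)\ge1-\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The upper bound is \eqref{eq:mod}.
For the lower bound, take $K$ from Lemma \ref{lem:grid} and $g$ from Lemma \ref{lem:three}, and let $f$ be an $\alpha$-proxy of $g$.
By (a), Lemma \ref{lem:grid} applies to $f^\uparrow/\alpha$. Using (c), (b) and $t\ge1/\eps$, we get
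\begin{align}\label{eq:chain}
t\le f^\uparrow(X)\le f^\uparrow(C)+\alpha\eps t\le\alpha\,(1-\kappa+2/L+2\eps)\,t .
\end{align}
Hence $\gap(g)\ge1/(1-\kappa+2/L+2\eps)$, which tends to $1/(1-\kappa)$ as $L\to\infty$ and $\eps\to0$.
\end{proof}

\paragraph{MST case without node weights.}
Let $D\ge1$ be an integer, and set $L=2D$, $d(i,i')=\|i-i'\|_\infty$ and $d(r,i)=D$.
The same argument, applied to $f^\uparrow/(\alpha D)$, gives $Dt\le\alpha(D+t+\eps Dt)$, and so $\gap(MST)\ge D/(1+2\eps D)$.
Thus, among metrics with all distances at least $1$ and all root distances at most $D$, the supremum of $\gap(MST)$ is exactly $D$, the factor guaranteed by the modular proxy.

\subsection{Consequence for load balancing}

The loss is not only an artifact of the analysis. Suppose that a proxy is built once for the ground set and is then used for whichever jobs arrive.
The full loss can occur with two machines, even if the submodular problem is solved exactly.

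\begin{prop}\label{prop:lb}
Let $0<\kappa<1$, $\alpha\ge1$ and $\gamma<1/(1-\kappa)$. Each family in Theorem \ref{th:main} contains a function $g$ with the following property.
For every nondecreasing $\alpha$-proxy $f$ of $g$, there are a set $C\subseteq V$, a modular function $M$, and a partition of $C$ that is optimal for the loads $(f,M)$ but costs at least $\gamma$ times the optimum for the loads $(g,M)$.
\end{prop}

\begin{proof}
Take $g$, $C$ and $t$ as in the proof of Theorem \ref{th:main}, with $\eps\le\alpha^{-2}$.
By \eqref{eq:chain}, we have $f(C)\ge(1-\alpha\eps)t$.
Let $M(S)=\sqrt t\,|S|$, and let $B\le f(C)\le\alpha t$ be the optimal value for $(f,M)$.
An optimal partition gives the second machine at most $\lfloor B/\sqrt t\rfloor\le\alpha\sqrt t\le t$ elements, so $B\ge f(C)-\alpha^2\sqrt t$ by subadditivity.
Move elements to the second machine until it has exactly $\lfloor B/\sqrt t\rfloor$ of them.
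The partition remains optimal for $(f,M)$, and its second load is at least
\[
B-\sqrt t\ge\big(1-\alpha\eps-(\alpha^2+1)\sqrt\eps\big)\,t.
\]
The optimum for $(g,M)$ is at most $g(C)\le(1-\kappa+2/L+\eps)t$. It remains to choose $L$ large and $\eps$ small.
\end{proof}

\section{Proxies without bounded curvature}

When the curvature is close to $1$, bounds in terms of $n$ are more informative.
For MST functions the worst gap is $\Theta(\log n)$ by \cite{BBLM23}, since MST and Steiner tree costs differ by a factor of at most $2$.
This section treats the other two families.

\subsection{Metric facility location}

\begin{theorem}\label{th:fl}
Every metric facility location function on $n$ customers has a nondecreasing $O(\log n/\log\log n)$-proxy, given by an explicit formula with polynomially many terms.
The factor is optimal up to a constant.
\end{theorem}

The contribution here is the upper bound. The lower bound follows the approach of B\"ohm \textit{et al.}~\cite{BBLM23}, and a proof is included in the supplementary material.

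The proxy is a sum of truncated counts over distance scales, as in Indyk's estimator for facility location \cite{Ind04}.
Paying for every dyadic scale would lose a factor $\log n$.
To do better, each customer merges about $\log\log n$ consecutive scales into one wherever the balls around it grow slowly.
We use exponential weights in the spirit of \cite{MPX13}, and we count the scales of fast growth by a volume argument as in \cite{FRT04}.

\paragraph{Smoothed balls.}
For $x\in V\cup F$, let $B(x,s)=\{z\in V:d(x,z)\le s\}$.
Given $s,\sigma>0$ and a customer $i$, let $p_i$ be the probability distribution on $B(i,s)$ with $p_i(z)$ proportional to $e^{-\sigma d(i,z)/s}$.

\begin{lemma}\label{lem:ball}
Suppose that $U\subseteq V$ has diameter at most $\rho\le s/4$, and that some $x\in U$ satisfies $|B(x,2s)|\le e^{\sigma/2}|B(x,s/4)|$. Then
$\sum_{z\in V}\max_{i\in U}p_i(z)\le2e^{2\sigma\rho/s}$.
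\end{lemma}

\begin{proof}
Put $e_z=e^{-\sigma d(x,z)/s}$ and $W=\sum_{z\in B(x,3s/4)}e_z\ge e^{-\sigma/4}|B(x,s/4)|$.
For $i\in U$ we have $B(x,3s/4)\subseteq B(i,s)\subseteq B(x,2s)$ and $|d(i,z)-d(x,z)|\le\rho$.
Hence $p_i$ vanishes outside $B(x,2s)$, and $p_i(z)\le e^{2\sigma\rho/s}e_z/W$.
Finally, $\sum_{z\in B(x,2s)}e_z\le W+e^{-3\sigma/4}|B(x,2s)|\le2W$.
\end{proof}

\paragraph{Construction of the proxy.}
Set
\[
\ell=\ln n,\qquad q=\lfloor\tfrac14\log_2\ell\rfloor,\qquad\theta=2^q,\qquad\lambda=64\ell/\ln\ell .
\]
The modular proxy has factor at most $n$, so we may assume that $n$ is large enough that $\theta\ge24$ and $\lambda\ge8\theta\sqrt\ell$.
Let $\tau_i=FL(\{i\})$.
For $k\in\mathbb Z$, call customer $i$ \textit{active} at $k$ if $\tau_i/(n\theta)<\theta^k\le\tau_i$, and \textit{slow} at $k$ if
\[
|B(i,2\theta^k)|\le e^{\sqrt\ell}\,|B(i,\theta^k/4)|.
\]
A \textit{layer} $a$ consists of a radius $s_a$, a weight $w_a$, a parameter $\sigma_a$ and a customer set $V_a$. Each $k$ gives the following layers.
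\begin{itemize}
\item One \textit{coarse} layer has $s_a=\theta^k$, $w_a=\theta^{k+1}$ and $\sigma_a=2\sqrt\ell$. It contains the customers that are active and slow at $k$.
\item For $b=0,\ldots,q-1$, a \textit{fine} layer has $s_a=2^b\theta^k$, $w_a=2s_a$ and $\sigma_a=2\ell$. It contains the customers that are active but not slow at $k$.
\end{itemize}
If $\tau_i>0$ and $a_1,\ldots,a_t$ are the layers containing $i$, in order of increasing radius, then
\begin{align}\label{eq:layers}
s_{a_1}\le\tau_i/n,\qquad w_{a_b}=s_{a_{b+1}}\ \ (1\le b<t),\qquad\tau_i<w_{a_t}\le\theta\tau_i ,
\end{align}
and the weights of these layers are distinct powers of $2$. Each customer lies in $O(\log n)$ layers.

Let $p_i^a$ be the smoothed ball with parameters $s_a$ and $\sigma_a$.
For $z\in V$, let $c_a(z)=\min\{o_j:d(z,j)\le2s_a\}$, which is $\infty$ if there is no such facility. With the convention $\infty\cdot0=0$, define
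\begin{align}
f_{a,z}(S)&=\min_{y\ge0}\Big\{c_a(z)\,y+w_a\sum_{i\in S\cap V_a}\max\{p_i^a(z)-y,0\}\Big\}\label{eq:faz}\\
&=\int_0^1\min\big\{c_a(z),\ w_a\,|\{i\in S\cap V_a:p_i^a(z)>x\}|\big\}\,dx.\notag
\end{align}
The two expressions agree because the cardinality in the integrand is nonincreasing in $x$.
The second one shows that $f_{a,z}$ is nondecreasing and submodular. The same is then true of
\[
f(S)=\frac1n\sum_{i\in S}\tau_i+\sum_a\sum_{z\in V}f_{a,z}(S).
\]

\paragraph{Analysis of the approximation factor.}
The next two lemmas show that $9f$ is the proxy required in Theorem \ref{th:fl}.

\begin{lemma}
$FL(S)\le9f(S)$ for all $S\subseteq V$.
\end{lemma}

\begin{proof}
Consider the linear program that minimizes $\sum_jo_jy_j+\sum_{i\in S,j}d(i,j)x_{ij}$ subject to $\sum_jx_{ij}=1$ for $i\in S$ and $0\le x_{ij}\le y_j$.
Jain and Vazirani \cite{JV01} showed that $FL(S)$ is at most $3$ times its value. It thus suffices to find a fractional solution of cost at most $3f(S)$.

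Let $y_{a,z}$ attain the minimum in \eqref{eq:faz}. Whenever $y_{a,z}>0$, add $y_{a,z}$ to the opening of a facility attaining $c_a(z)$.
For $i\in S\cap V_a$, put $\delta_{i,a}=\sum_z\max\{p_i^a(z)-y_{a,z},0\}$.
The total opening within distance $3s_a$ of $i$ is at least $\sum_{z\in B(i,s_a)}y_{a,z}\ge1-\delta_{i,a}$.

A customer with $\tau_i=0$ is served at no cost. Otherwise, use the notation of \eqref{eq:layers}, and serve $i$ from the openings within distance $3s_{a_t}$, nearest first.
Serve any remainder by an additional opening of the facility attaining $\tau_i$, at total cost $\tau_i$ per unit.
For each $b$, the first stage serves all but at most $\delta_{i,a_b}$ of the demand within distance $3s_{a_b}$.
Hence the cost due to $i$ is at most
\[
3s_{a_1}+\sum_{b<t}3s_{a_{b+1}}\delta_{i,a_b}+\tau_i\delta_{i,a_t}\le\frac{3\tau_i}{n}+3\sum_{b\le t}w_{a_b}\delta_{i,a_b}.
\]
Summing over $i\in S$ and adding the opening cost $\sum_{a,z}c_a(z)y_{a,z}$ gives at most $3f(S)$.
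\end{proof}

\begin{lemma}
$f(S)\le O(\lambda)\,FL(S)$ for all $S\subseteq V$.
\end{lemma}

\begin{proof}
Since $f$ is subadditive, we can treat the facilities of an optimal solution separately. So we fix a facility $j$ and show that $f(S)\le O(\lambda)\,(o_j+\sum_{i\in S}d(i,j))$.
The first term of $f$ satisfies this bound, because $\tau_i\le o_j+d(i,j)$.

Let $U_a=\{i\in S\cap V_a:d(i,j)\le w_a/\lambda\}$ if $w_a>o_j/n$, and $U_a=\emptyset$ otherwise.
In \eqref{eq:faz}, choose $y=y_{a,z}:=\max_{i\in U_a}p_i^a(z)$, or $0$ if $U_a=\emptyset$.
Then the customers of $U_a$ contribute nothing to the sum in \eqref{eq:faz}.
Any other customer $i\in S\cap V_a$ contributes at most $w_a$ in total over all $z$, and for such a customer $w_a\le\lambda d(i,j)+o_j/n$.
As its weights are distinct powers of $2$, it contributes at most $2(\lambda d(i,j)+o_j/n)$ over all layers.
If $y_{a,z}>0$, then $d(z,j)\le s_a+w_a/\lambda\le2s_a$, and so $c_a(z)\le o_j$.
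It remains to prove that $\sum_{a,z}y_{a,z}=O(\lambda)$.
For this we use Lemma \ref{lem:ball}, noting that $U_a$ has diameter at most $2w_a/\lambda\le s_a/4$.

\medskip\noindent
\textbf{Coarse layers.}
The customers of $U_a$ are slow, so the lemma gives $\sum_zy_{a,z}\le2\exp(8\theta\sqrt\ell/\lambda)\le2e$.
If $i\in U_a$, then \eqref{eq:layers} gives $w_a\le\theta\tau_i\le\theta o_j+\theta w_a/\lambda$, and hence $o_j/n<w_a\le2\theta o_j$.
Only $O(\ell/\ln\theta)=O(\lambda)$ coarse layers have a weight in this range.

\medskip\noindent
\textbf{Fine layers.}
Here $e^{\sigma_a/2}=n$, so the lemma applies and gives $\sum_zy_{a,z}\le2\exp(16\ell/\lambda)=2\ell^{1/4}$.
Suppose that $i\in U_a$ for a fine layer belonging to $k$. Then $d(i,j)\le\theta^k/8$ and $i$ is not slow at $k$. Therefore
\[
|B(j,3\theta^k)|\ge|B(i,2\theta^k)|>e^{\sqrt\ell}\,|B(i,\theta^k/4)|\ge e^{\sqrt\ell}\,|B(j,\theta^k/8)|,
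\]
and the last ball is nonempty. Since $3\theta^k\le\theta^{k+1}/8$ and $|V|=e^\ell$, this happens for at most $\sqrt\ell$ values of $k$.
The fine layers thus contribute at most $2q\,\ell^{3/4}=O(\lambda)$.
\end{proof}

\subsection{Interpolating functions}

An interpolating function is a maximum of nonnegative modular functions.
Every such function is within a factor $\sqrt n$ of the square root of a modular function \cite{BCIW12}, so $\gap(g_{\mathcal C})\le\sqrt n$.
The standard example with gap $\Omega(\sqrt n)$ \cite{IMM08,BDFKNR12} is the interpolation from all transversals of a $\sqrt n\times\sqrt n$ array.
However, the interpolation is meant to be used with a small collection $\mathcal C$.
By taking products of a constant-size copy of that example, we show that a polynomial bound on $|\mathcal C|$ helps very little.

\begin{prop}\label{prop:int}
Let $b\ge2$, $k\ge1$ and $n=b^{2k}$. There is a collection $\mathcal C$ of $n^{b/2}$ sets such that the interpolation of $h(S)=\min\{1,|S|\}$ satisfies
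$\gap(g_{\mathcal C})\ge n^{1/2-1/(2\log_2b)}$.
\end{prop}

\begin{proof}
Let $R_1,\ldots,R_b$ be the rows of the array $A=\{1,\ldots,b\}^2$, and let $R$ be a uniformly random row.
Form a random transversal $T$ by taking an independent uniform element of each row, and let $T_s$ be its part in the first $s$ rows.
For a nondecreasing submodular function $f$ on $A$, we have
\[
f(R_s)\le\E\Big[f(T_{s-1})+\sum_{x\in R_s}f(x\,|\,T_{s-1})\Big]\le\E f(T)+b\,\E\big[f(T_s)-f(T_{s-1})\big].
\]
Averaging over $s$ gives $\E f(R)\le2\,\E f(T)$.

Now let $V=A^k$, and let $\mathcal C$ consist of the $b^{bk}$ products of $k$ transversals.
A product of $k$ rows meets each member of $\mathcal C$ in one point. So its characteristic vector is feasible, and its value under $g_{\mathcal C}$ is at least $b^k$.
Let $f$ be an $\alpha$-proxy of $g_{\mathcal C}$, which we may take to be nondecreasing.
The function $f(S_1\times\cdots\times S_k)$ is nondecreasing and submodular in each factor.
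We replace independent random rows with independent random transversals, one factor at a time, losing a factor $2$ each time.
Since $f\le\alpha$ on $\mathcal C$, we obtain $b^k\le2^k\alpha$.
\end{proof}

The same proof applies to the non-metric facility location function with $F=\mathcal C$, unit opening costs, and $c_{iC}=0$ for $i\in C$ and $c_{iC}=1$ otherwise.
Thus Theorem \ref{th:fl} needs the metric assumption, even with polynomially many facilities.

\section{Application to multi-robot routing}

In the routing model of \cite{NK19}, the tree cost of a robot that waits for time $\beta$ at each target is $MST^\beta$.
The instances of \S\ref{sec:main} have very high dimension. In the plane the answer is different.

\begin{theorem}\label{th:plane}
Let $0<\kappa<1$. Over all roots and targets in the Euclidean plane and all $\beta$ with $\widehat\kappa\le\kappa$, the supremum of $\gap(MST^\beta)$ is $\Theta(\log\frac2{1-\kappa})$.
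\end{theorem}

\begin{proof}
\textbf{Upper bound.}
We apply the known tree proxy \cite{GNR10,BBLM23} to a net.
Let $W\subseteq V$ be a maximal set with pairwise distances greater than $\beta$, and choose $\pi:V\to W$ with $d(i,\pi(i))\le\beta$.
Comparing areas gives $|W|\le(1+2D/\beta)^2\le4/(1-\kappa)^2$.
By \cite{FRT04}, there is a random tree containing $W\cup\{r\}$ whose distances are at least those of $d$, and at most $\alpha=O(\log(|W|+1))$ times those of $d$ in expectation.
For $S\subseteq W$, let $f_W(S)$ be twice the expected length of the smallest subtree containing $S\cup\{r\}$.
This is a weighted coverage function, hence nondecreasing and submodular, and $MST(S)\le f_W(S)\le2\alpha\,MST(S)$.

For $S\subseteq V$ we have $|MST(S)-MST(\pi(S))|\le2\beta|S|$.
In one direction, map a tree by $\pi$. In the other, replace each net point with one of its preimages in $S$, and attach its other preimages in $S$ to that one.
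Therefore $f_W(\pi(S))+3\beta|S|$ is a $(4\alpha+3)$-proxy of $MST^\beta$.

\medskip\noindent
\textbf{Lower bound.}
Let $N=2^k$, $V=\{1,\ldots,N\}^2$, $r=(0,0)$ and $\beta=1$, so that $1/(1-\widehat\kappa)\le3N$.
Let $f$ be an $\alpha$-proxy. For $s=1,2,4,\ldots,N$ and $0\le a<s$, define
\[
A_{a,s}=\{(x,y)\in V: x\equiv a\ \text{ or }\ y\equiv a\pmod s\},\qquad\Phi_s=\sum_{a=0}^{s-1}f(A_{a,s}).
\]
Each $A_{a,N}$ is the union of a row and a column, and costs at most $6N$. Thus $\Phi_N\le6\alpha N^2$.

For $s\ge2$ and $a<s/2$, the union of $A_{a,s}$ and $A_{a+s/2,s}$ is $A_{a,s/2}$.
Their intersection consists of $2(N/s)^2$ points at mutual distance at least $s/\sqrt2$.
By doubling and shortcutting, every tree containing these points has length at least $N^2/(\sqrt2\,s)$.
Adding the $s/2$ submodular inequalities, we obtain $\Phi_s\ge\Phi_{s/2}+N^2/3$.
Hence $\Phi_N\ge kN^2/3$, and $\alpha\ge k/18$.
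Take the largest $k\ge1$ with $3\cdot2^k\le1/(1-\kappa)$; if there is none, the bound $\alpha\ge1$ suffices.
\end{proof}

The lower bound also holds for $\beta=0$.
So the gap $\Omega(\log n)$ of \cite{BBLM23} already occurs on the square grid, a classical hard instance for tree embeddings \cite{AKPW95}.

\section{Concluding remarks}

We showed that, as a function of the curvature alone, no submodular proxy improves on the modular one for any of the three families, whereas the improvement for spanning trees in the plane is exponential.
We also determined the order of the worst gap for metric facility location.
Our lower bounds concern the replacement of a load with a proxy, and they do not rule out better SALB algorithms that work with the loads directly.

The proof of Lemma \ref{lem:grid} uses a limit and gives no explicit bound on the dimension.
By the logarithmic upper bounds, metric instances that approach the factor $1/(1-\kappa)$ must have size at least exponential in $1/(1-\kappa)$.
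We leave open the joint dependence of the gap on $n$ and $\kappa$, as well as its dependence on $\kappa$ in Euclidean spaces of unbounded dimension.

\section*{Supplementary Material}

\section*{A.1 \ Lower bound for metric facility location}

We prove that the factor in Theorem \ref{th:fl} is optimal. The idea of using an online lower-bound instance, here one in the style of \cite{Fot08}, is due to B\"ohm \textit{et al.}~\cite{BBLM23}.

Let $k\ge2$. For each binary string $u$ of length $h\in\{1,\ldots,k\}$, place $k^{h-1}$ customers and one facility of opening cost $1$ at the point $x_u=\sum_{t=1}^hu_tk^{1-t}$ of the real line.
We say that these customers have level $h$. The total number of customers is $n\le(2k)^k$.

The customers of all prefixes of a string $u$ of length $k$ can be served from $x_u$ at cost at most $1+\sum_hk^{h-1}\cdot2k^{-h}=3$.
On the other hand, the points of distinct strings of length $h$ are at least $k^{1-h}$ apart.
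For each such string, either a facility is open at distance less than $k^{1-h}/2$, or its customers pay at least $1/2$.
Thus every set containing all customers of level $h$ costs at least $2^{h-1}$.

Let $f$ be an $\alpha$-proxy. For a string $w$ of length at most $k$, let $A_w$ be the set of customers of all prefixes of the length-$k$ strings that end in $w$.
Put $\Phi_h=\sum_{|w|=k-h}f(A_w)$, so that $\Phi_0\le3\alpha2^k$.
If $|w|=k-h$ and $h\ge1$, then $A_w=A_{0w}\cup A_{1w}$.
If $h\ge2$, then $A_{0w}\cap A_{1w}$ also contains all customers of level $h-1$.
Submodularity gives $\Phi_0\ge\Phi_1$ and
\[
\Phi_{h-1}\ge\Phi_h+2^{k-h}\cdot2^{h-2}\qquad(2\le h\le k).
\]
Therefore $3\alpha2^k\ge(k-1)2^{k-2}$, and $\alpha\ge(k-1)/12=\Omega(\log n/\log\log n)$. \hfill$\square$

\end{document}
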